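# Distributed Least Squares with Fewer Local Observations than Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributed Newton-type methods transmit only vectors, and for least squares their cost need not depend on the conditioning of the features. This requires an accurate local Hessian inverse, which is unavailable once the local sample size $n$ falls to the dimension $p$. We determine the cost of removing this requirement for Gaussian features with unknown covariance. With $\Delta=(p-n)_+$ and a fixed number of workers, a multilevel Newton estimator matches the pooled estimator using $O(p+\Delta^2)$ real numbers, uniformly over all covariance matrices. This order is optimal among semialgebraic protocols with any number of rounds. For every number of workers, we also find the exact number of reals needed to keep the error uniformly bounded; for two workers it is $p+\Delta^2$. Finally, any two-worker protocol with $R$ rounds needs $\Omega\{p+\Delta^2/(R^5\log p)\}$ bits, even when the condition number is polynomial in $p$.

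## 1. INTRODUCTION

Large datasets are often stored on several worker computers, which cooperate through a central computer. Communication is usually the most expensive part of fitting a model on such a system. A basic goal is therefore to recover the accuracy of the pooled estimator while transmitting as little as possible (Zhang et al., 2013; Shamir et al., 2014; Jordan et al., 2019).

We study this goal for linear regression with $p$ features and $M$ workers, each holding $n$ observations. Write $N=Mn$, and let $\mathcal L$ be the pooled least squares loss. From any starting point, one Newton step gives the pooled estimator,
$$
\hat\theta_{\rm ols}=\theta-\ddot{\mathcal L}^{-1}\dot{\mathcal L}(\theta). \tag{1.1}
$$
There are two direct ways to compute it. First, the workers may send their Hessian matrices, at a cost of order $p^2$ each. Second, they may send only gradients, in which case the number of rounds grows with the condition number of the feature covariance $\Sigma$.

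Several methods avoid both costs. One-shot methods average the local estimators. Their efficiency is about $(N-Mp)/(N-p)$, which vanishes as $n$ decreases to $p$ (Dobriban and Sheng, 2021). Iterative methods leave the Hessians on the workers and apply local inverses to the global gradient in (1.1) (Shamir et al., 2014; Zhang and Lin, 2015; Wang et al., 2018; Jordan et al., 2019; Wu et al., 2023). When $n$ is a large multiple of $p$, this gives $O(p)$ numbers per worker per round and a convergence rate that is free of $\Sigma$.

However, every local Hessian is singular when $n<p$. A ridge or proximal term restores invertibility (Dobriban and Sheng, 2020; Fan et al., 2023), but the guarantees then depend on $\Sigma$. Alternatively, one can forward $k>\Delta=(p-n)_+$ observations to a single worker. This costs about $kp$ numbers and leaves a relative condition number of order $\{p/(k-\Delta)\}^2$. The usual conjugate gradient bound then gives a total of order $p\Delta+p^{3/2}$, up to logarithms.

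Known lower bounds do not show whether this can be improved. Bounds for distributed statistical estimation are at most linear in $p$ per worker (Braverman et al., 2016). Quadratic bounds concern worst-case data (Vempala et al., 2020; Ghadiri et al., 2024) or one-pass algorithms (Dagan et al., 2019; Sharan et al., 2019; OpenAI, 2026). The multi-round bounds of Arjevani and Shamir (2015) restrict the local computations, and those authors ask for bounds without such restrictions. To our knowledge, the communication needed for an i.i.d. sample with $n\le p$ and unknown $\Sigma$ has remained open.

We show that for Gaussian features and fixed $M$, the answer is $\Theta(p+\Delta^2)$ real numbers. In particular, linear communication is possible exactly when $n\ge p-O(\sqrt p)$. The upper bound comes from a distributed multilevel Newton (DMN) estimator, which inverts most of a local Hessian locally and treats the remaining coordinates as a smaller distributed problem. We prove two lower bounds. The first is exact, and covers semialgebraic protocols with any number of workers and rounds. The second covers arbitrary bit protocols with two workers, and matches the DMN estimator up to an arbitrarily small power of $p$ among protocols with few rounds.

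Section 2 describes the estimator and states the results. Section 3 evaluates the exact bound in an example, and Section 4 discusses what remains open. The proofs are in the Appendixes.

## 2. METHODOLOGY

### 2.1. Protocols and Partial Regression

Worker $m$ holds $X_m\in\mathbb R^{n\times p}$ and $Y_m=X_m\theta_0+\sigma\varepsilon_m$. The error of an estimator is $\|\hat\theta-\theta_0\|_\Sigma$, where $\|v\|_A^2=v^\top Av$. Its square is the excess prediction risk. Unmarked norms are Euclidean or operator norms, and $A^+$ is the pseudoinverse.

The central computer acts as a board that all workers can read. Each message is a function of its writer's data and the board, and the output is a function of the board. A *round* is a batch of messages that use only earlier rounds. The *length* of a protocol is the total number of real numbers written. A protocol may use random seeds and may know $n,p,M,\sigma$, but it does not know $\theta_0$ or $\Sigma$.

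Our basic operation is partial regression. Suppose a worker has $p-\Delta$ rows, and let $\Delta<q\le p$. The worker projects its responses and its last $q$ columns onto the orthogonal complement of its first $p-q$ columns. This gives a regression for the last $q$ coordinates of $\theta_0$, with $q-\Delta$ rows. The dimension has decreased without any communication, and the deficit is still $\Delta$.

### 2.2. Distributed Multilevel Newton Estimator

The first three steps construct an approximate Hessian inverse $P_0$ and an initial estimator $\tilde\theta_0$. They are needed only when $3p/4\le n<3p/2$. In the other two cases, $P_0$ is the inverse of the sample second-moment matrix of a subsample, and $\tilde\theta_0$ is the least squares estimator on that subsample. If $n\ge3p/2$, the subsample is the data of worker 1. If $n<3p/4$, it consists of $\lceil 3p/2\rceil$ observations written on the board.

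The tuning constants are $K=10^6$ and positive integers $r,s,s'$, which do not depend on $n,p,M$.

**Step 1.** Set $\bar q=\max(4\Delta,\sqrt p)$ and $q_\ell=\lceil p/r^\ell\rceil$. Let $L\ge0$ be the first index with $q_L\le r\bar q$. Workers 1 and 2 each take $p-\Delta$ of their rows and form the partial regressions $(X_{m\ell},Y_{m\ell})$ of dimension $q_\ell$, for $0\le\ell\le L$. Define
$$
A_\ell=\frac{\sum_{m=1}^2X_{m\ell}^\top X_{m\ell}}{2(q_\ell-\Delta)},\qquad
b_\ell=\frac{\sum_{m=1}^2X_{m\ell}^\top Y_{m\ell}}{2(q_\ell-\Delta)}.
$$
The two workers write their summands of $A_L$ and $b_L$. Set $P_L=A_L^{-1}$.

**Step 2.** For $\ell<L$, split $X_{1\ell}=[F_\ell,G_\ell]$, where $G_\ell$ has $q_{\ell+1}$ columns. Worker 1 keeps the matrices
$$
H_\ell=\frac{q_\ell}{16r^2}\begin{pmatrix}(F_\ell^\top F_\ell)^{-1}&0\\0&0\end{pmatrix},\qquad
E_\ell=\begin{pmatrix}-F_\ell^+G_\ell\\ I\end{pmatrix}.
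$$
Define recursively
$$
\begin{aligned}
S_\ell&=(I-H_\ell A_\ell/4)^s,\\
Q_\ell&=(I-S_\ell)A_\ell^{-1}+S_\ell E_\ell P_{\ell+1}E_\ell^\top S_\ell^\top,\\
P_\ell&=\{I-(I-10^{-3}Q_\ell A_\ell)^K\}A_\ell^{-1}.
\end{aligned}\tag{2.1}
$$
No inverse of $A_\ell$ is needed, because $\{I-(I-WA)^k\}A^{-1}=\sum_{j<k}(I-WA)^jW$. The matrices in (2.1) are never formed. They are applied to vectors, and only matrix–vector products are written on the board.

**Step 3.** Set $\tilde\theta_L=P_Lb_L$. For $\ell=L-1,\dots,0$, worker 1 minimizes $\|Y_{1\ell}-X_{1\ell}x\|$ over vectors $x$ whose last $q_{\ell+1}$ coordinates equal $\tilde\theta_{\ell+1}$. Starting from this minimizer, $s'$ updates $x\leftarrow x+P_\ell(b_\ell-A_\ell x)$ produce $\tilde\theta_\ell$.

**Step 4.** Let $M_j=\min\{2^j\lceil 3p/(2n)\rceil,M\}$, and let $\mathcal L_j$ be half the mean squared residual on the first $M_j$ workers. For $j=0,1,\dots$, make $s'$ updates
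$$
\theta\leftarrow\theta-P_0\dot{\mathcal L}_j(\theta)/400,
$$
beginning at $\tilde\theta_0$. When $M_j=M$, make $s'\lceil\log(2/\eta)\rceil$ further updates, where $\eta$ is the target accuracy. The result is $\hat\theta_{\rm dmn}$.

Several ingredients come from earlier work. Applying a local inverse to a global gradient is the device of Wang et al. (2018) and Wu et al. (2023), among others. The polynomial recursion follows Axelsson and Vassilevski (1989), and Kraus (2012) uses sums of local Schur complements for finite element matrices. Step 3 is nested iteration (Brandt, 1977), and Step 4 uses sample size doubling (Mokhtari et al., 2016). What is new is that, for a random sample, this recursion reaches dimension of order $\Delta+\sqrt p$ at linear total cost, whatever $\Sigma$ is.

### 2.3. Theoretical Properties

We use the following conditions.

- **(C1) (Design)** The rows of $X_1,\dots,X_M$ are independent $N(0,\Sigma)$ vectors, and $\Sigma$ is positive definite.
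- **(C2) (Noise)** The $\varepsilon_m$ are independent $N(0,I_n)$ vectors, independent of the design, and $\sigma>0$.
- **(C3) (Sample size)** $M\ge2$ and $N\ge3p/2$.

Condition (C1) places no bound on the eigenvalues of $\Sigma$. Condition (C3) concerns only the pooled sample. For statements about bits, we take $\sigma=1$ and use the class
$$
\Theta(\kappa)=\{(\theta_0,\Sigma):\ \kappa^{-1}I\preceq\Sigma\preceq\kappa I,\ \|\theta_0\|_\Sigma\le\kappa\}.
$$

**Theorem 1.** *Suppose (C1)–(C3) hold, and fix $\gamma\in(0,1)$. There are tuning constants and constants $c,C>0$, depending only on $\gamma$, with the following property. For every $\eta\in(0,1)$, the DMN protocol has length at most $C\{\Delta^2+Mp\log(2/\eta)\}$ and uses at most $Cp^\gamma\log(M/\eta)$ rounds. For every $(\theta_0,\Sigma)$, with probability at least $1-C(\log M)e^{-c\sqrt p}$,*
$$
\|\hat\theta_{\rm dmn}-\hat\theta_{\rm ols}\|_\Sigma\le\eta\,\sigma\sqrt{p/N}. \tag{2.2}
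$$
*On $\Theta(\kappa)$, the same guarantee holds when each number is rounded to $C\log(\kappa N/\eta)$ bits.*

Appendix A.1 contains the proof. The error of $\hat\theta_{\rm ols}$ has order $\sigma\sqrt{p/N}$, so (2.2) gives full statistical efficiency as $\eta\to0$. For fixed $M$ and $\eta$, the cost falls from $p\Delta+p^{3/2}$ to $p+\Delta^2$.

### 2.4. The Exact Threshold for Algebraic Protocols

A lower bound that counts real numbers needs some restriction, since one real number can encode a whole dataset. We call a deterministic protocol *algebraic* if the choice of the next writer, each message, and the output are semialgebraic functions. Their complexity is unrestricted. This allows any fixed finite computation built from arithmetic, comparisons, matrix factorizations, and exact solutions of polynomial optimization problems. A randomized protocol is algebraic if it is algebraic for each seed.

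For $d\le N$, define
$$
T^*(d)=d+\sum_{j=0}^{d-1}\big(d-n-j+\lfloor j/M\rfloor\big)_+ .
$$
The sequence $j-\lfloor j/M\rfloor$ takes each positive multiple of $M-1$ twice, and every other nonnegative integer once. Hence
$$
T^*(p)=p+\frac{\Delta(\Delta+1)}2+\sum_{i\ge1}\{\Delta-i(M-1)\}_+ . \tag{2.3}
$$
For $M=2$, this equals $p+\Delta^2$.

**Theorem 2.** *Suppose (C1) and (C2) hold, $M\ge2$, and $N\ge p\ge2$.*

*(a) There is an algebraic protocol of length $T^*(p)$ for which $\|\hat\theta-\theta_0\|_\Sigma/\sigma$ is finite almost surely and has a law free of $(\theta_0,\Sigma,\sigma)$.*

*(b) Every algebraic protocol of length less than $T^*(p)$ satisfies $\sup_{\theta_0}\Pr(\|\hat\theta-\theta_0\|_\Sigma>a)=1$ for all $a>0$, even when $\Sigma=I$.*

*(c) Every algebraic protocol of length less than $T^*(p-1)$ satisfies, for all $\tau>0$ and $0<\rho<1$,*
$$
\sup_{(\theta_0,\Sigma):\,\|\theta_0\|_\Sigma=\tau}\Pr\big(\|\hat\theta-\theta_0\|_\Sigma>\rho\tau\big)=1 .
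$$

The proof is in Appendix A.2. Parts (a) and (b) give the exact cost of an error that is uniformly bounded in probability. Part (c) shows that bounding the signal does not help when $\Sigma$ is unknown: below the threshold, no protocol improves on the zero estimator in the worst case.

Lower bounds by differential arguments go back to Abelson (1980) and Luo and Tsitsiklis (1993), who study exact computation by two parties. Here the output is approximate, and any number of workers hold redundant information about one parameter.

### 2.5. A Lower Bound for Arbitrary Protocols

Theorem 2 concerns lengths that do not depend on $\Sigma$, so it does not exclude a cost such as $p\log\kappa$. Our next result does so for two workers and few rounds. A *$B$-bit protocol* may use arbitrary measurable functions, and has at most $2^B$ possible transcripts for each seed.

**Theorem 3.** *Suppose (C1) and (C2) hold with $M=2$ and $\sigma=1$, and let $p$ exceed an absolute constant. Suppose a $B$-bit protocol with $R$ rounds satisfies $\Pr(\|\hat\theta-\theta_0\|_\Sigma\le p)\ge3/4$ throughout $\Theta(p^{10})$. Then, for an absolute constant $c>0$,*
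$$
B\ge c\Big(p+\frac{\Delta^2}{R^5\log p}\Big).
$$

The proof, in Appendix A.3, hides a $\Delta\times\Delta$ linear system inside an i.i.d. Gaussian sample. The accuracy requirement is weak, since the pooled error is $O(1)$ under (C3). For $M>2$, grouping the workers into two teams gives the same bound with $(p-\lceil M/2\rceil n)_+$ in place of $\Delta$.

**Corollary 1.** *Suppose (C1)–(C3) hold. Fix $M$, $\eta$ and $\gamma$, and let $p$ be large. Call a protocol efficient on a class if its output satisfies (2.2) with probability at least $0.9$ throughout the class.*

*(a) The shortest algebraic protocol that is efficient for all $(\theta_0,\Sigma)$ has length $\Theta(p+\Delta^2)$.*

*(b) Let $M=2$ and $n\le p$. Among protocols that are efficient on $\Theta(p^{10})$ and have at most $p^\gamma$ rounds, the least number of bits lies between $c(p+\Delta^2p^{-5\gamma}/\log p)$ and $C(p+\Delta^2)\log p$.*

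The upper bounds follow from Theorem 1 with $\gamma/2$ in place of $\gamma$. The lower bounds follow from Theorems 2 and 3, because Lemma 1 bounds the pooled error by $20\sigma$ with high probability.

## 3. NUMERICAL ILLUSTRATION

Table 1 evaluates (2.3) for $p=10^4$. For comparison, it includes the cost $\Delta(p+1)+p$ of forwarding $\Delta$ observations to one worker, who then writes the solution. The entries are exact counts, not simulation results. A single Hessian has $50{,}005{,}000$ distinct entries.

**Table 1.** Real numbers used to obtain a uniformly bounded error.

| $n$ | $\Delta$ | Forwarding | $T^*(p)$, $M=2$ | $T^*(p)$, $M=11$ |
|---:|---:|---:|---:|---:|
| 10,000 | 0 | 10,000 | 10,000 | 10,000 |
| 9,900 | 100 | 1,010,100 | 20,000 | 15,500 |
| 9,000 | 1,000 | 10,011,000 | 1,010,000 | 560,000 |
| 7,500 | 2,500 | 25,012,500 | 6,260,000 | 3,447,500 |

Two features are visible. First, a deficit of one percent at most doubles the optimal cost, whereas forwarding multiplies it by about one hundred. Second, additional workers help little. By (2.3), they can reduce the cost by at most a factor of two.

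## 4. CONCLUDING REMARKS

For Gaussian regression with unknown covariance, the cost of small local samples is governed by the square of the deficit $p-n$. Three questions remain. First, Theorem 3 loses a factor $R^5$, and its quadratic term vanishes when half of the workers jointly hold $p$ observations. We have not proved the $\Delta^2$ bound in bits for all $R$ and $M$. Second, the constants in the DMN protocol are large, and we do not know whether polylogarithmically many rounds suffice at the same length. Third, our upper bound uses normality to control the partial regressions, and it would be useful to relax this assumption.

## APPENDIX

## Appendix A: Proofs of the Theorems

Write $\Sigma=\Gamma^\top\Gamma$, with $\Gamma$ upper triangular with positive diagonal. Then $X_m=X_m^\circ\Gamma$, where $X_m^\circ$ is a *standard Gaussian* matrix, meaning that its entries are independent $N(0,1)$ variables.

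### A.1: Proof of Theorem 1

The proof has five parts. We reduce to $\Sigma=I$, bound the matrices $P_\ell$, bound the error, count the messages, and treat rounding. Choose $r\ge4K$ with $r^\gamma\ge K$. Constants written as $C$ may depend on $r$.

**Part 1 (Equivariance).** Let $\Gamma_\ell$ be the trailing $q_\ell\times q_\ell$ block of $\Gamma$. Right multiplication by $\Gamma$ preserves the span of the first $j$ columns for every $j$. Hence $X_{m\ell}=X^\circ_{m\ell}\Gamma_\ell$, and
$$
A_\ell=\Gamma_\ell^\top A_\ell^\circ\Gamma_\ell,\qquad
H_\ell=\Gamma_\ell^{-1}H_\ell^\circ\Gamma_\ell^{-\top},\qquad
E_\ell=\Gamma_\ell^{-1}E_\ell^\circ\Gamma_{\ell+1}.
$$
The last identity holds because $E_\ell v$ minimizes $\|X_{1\ell}x\|$ among vectors $x$ that end in $v$. Induction in (2.1) gives $P_\ell=\Gamma_\ell^{-1}P_\ell^\circ\Gamma_\ell^{-\top}$. Thus every parameter iterate at level $\ell$ is $\Gamma_\ell^{-1}$ times the iterate computed from $(X_m^\circ,Y_m)$. The same holds in Step 4 and in the two subsample cases. We may therefore assume $\Sigma=I$.

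**Part 2 (The approximate inverse).** Let $3p/4\le n<3p/2$. Every level satisfies $q_\ell\ge\bar q$, so $2(q_\ell-\Delta)\ge3q_\ell/2$. Conditioning on the eliminated columns shows that $X_{m\ell}$ and its noise vector $\varepsilon_{m\ell}$ are independent and standard Gaussian. The matrix $F_\ell$ has $q_\ell-\Delta$ rows and $q_\ell-q_{\ell+1}$ columns, and
$$
\sqrt{q_\ell-\Delta}-\sqrt{q_\ell-q_{\ell+1}}\ge\frac{q_{\ell+1}-\Delta}{2\sqrt{q_\ell}}\ge\frac{3\sqrt{q_\ell}}{8r}.
$$
Apply Lemma 1 and a union bound over the levels. With probability at least $1-Ce^{-c\sqrt p}$, the bounds (B.1) hold for the pooled partial regression at every level, and
$$
\sigma_{\min}(F_\ell)\ge\sqrt{q_\ell}/(4r),\qquad \|X_{1\ell}\|\le3\sqrt{q_\ell}.
$$
We work on this event. The eigenvalues of $A_\ell$ lie in $[1/100,4]$, those of the nonzero block of $H_\ell$ lie in $[1/(144r^2),1]$, and $\|E_\ell\|\le13r$.

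We claim that, for a suitable $s$,
$$
\tfrac12A_\ell^{-1}\preceq P_\ell\preceq A_\ell^{-1}. \tag{A.1}
$$
This is clear at level $L$. Assume it at level $\ell+1$, so that $I/8\preceq P_{\ell+1}\preceq100I$, and drop the subscript $\ell$. Partition $A$ in the same way as $H$. Let $\Pi$ be the $A$-orthogonal projection onto the first coordinate block, and put $D=A_{22}-A_{21}A_{11}^{-1}A_{12}$. Then
$$
E_*:=(I-\Pi)E=\begin{pmatrix}-A_{11}^{-1}A_{12}\\I\end{pmatrix},\qquad
A^{-1}=\Pi A^{-1}+E_*D^{-1}E_*^\top .
$$
The eigenvalues of $D$ lie in $[1/100,4]$, so $D^{-1}/800\preceq P_{\ell+1}\preceq400D^{-1}$. Consequently,
$$
Q_*:=\Pi A^{-1}+E_*P_{\ell+1}E_*^\top
\quad\text{satisfies}\quad A^{-1}/800\preceq Q_*\preceq400A^{-1}.
$$

The matrix $HA/4$ is self-adjoint for the $A$-inner product. It vanishes on the kernel of $\Pi$, and its eigenvalues on the range of $\Pi$ lie in $[1/(57600r^2),1]$. Hence $S\to I-\Pi$ as $s\to\infty$, at a rate depending only on $r$. Choose $s=s(r)$ so that $\|Q-Q_*\|\le10^{-5}$. Since $Q$ is symmetric and $A^{-1}\succeq I/4$,
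$$
10^{-3}A^{-1}\preceq Q\preceq10^3A^{-1}.
$$
The eigenvalues of $10^{-3}QA$ therefore lie in $[10^{-6},1]$. As $(1-10^{-6})^K\le1/2$, this proves (A.1). Note that $K$ does not depend on $r$.

**Part 3 (The error).** Let $\theta^{(\ell)}$ be the last $q_\ell$ coordinates of $\theta_0$. By (B.1), $\|A_\ell^{-1}b_\ell-\theta^{(\ell)}\|\le20\sigma$. Suppose $\|\tilde\theta_{\ell+1}-\theta^{(\ell+1)}\|\le21\sigma$, which holds when $\ell+1=L$. The starting point $x$ in Step 3 satisfies
$$
x-\theta^{(\ell)}=E_\ell(\tilde\theta_{\ell+1}-\theta^{(\ell+1)})+\sigma\begin{pmatrix}F_\ell^+\varepsilon_{1\ell}\\0\end{pmatrix},
$$
and this has norm at most $285r\sigma$. By (A.1), each update at least halves the $A_\ell$-distance to $A_\ell^{-1}b_\ell$. A large enough $s'=s'(r)$ thus gives $\|\tilde\theta_\ell-\theta^{(\ell)}\|\le21\sigma$.

Put $N_j=nM_j$. We have $N_0\le3p$ if $n<3p/2$, and $N_0=n$ otherwise. Using Lemma 1 in the two subsample cases, we obtain in all cases
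$$
I/8\preceq P_0\preceq100I,\qquad \|\tilde\theta_0-\theta_0\|\le40\sigma\sqrt{p/N_0}.
$$
Require also that (B.1) holds for each of the $O(\log M)$ samples in Step 4. The eigenvalues of $P_0\ddot{\mathcal L}_j/400$ then lie in $[1/320000,1]$, and the minimizer of $\mathcal L_j$ is within $20\sigma\sqrt{p/N_j}$ of $\theta_0$. For large $s'$, stage $j$ reduces an error of $40\sigma\sqrt{p/N_j}$ to at most $21\sigma\sqrt{p/N_j}\le40\sigma\sqrt{p/N_{j+1}}$. The final updates give (2.2), even with $\eta/2$ in place of $\eta$.

**Part 4 (The cost).** Step 1 writes $O(q_L^2)\le C(p+\Delta^2)$ numbers. If $n<3p/4$, the subsample costs $O(p^2)=O(\Delta^2)$.

Let $W_\ell$ be the number of reals written when $P_\ell$ is applied to a vector. Then $W_L=0$, and (2.1) gives
$$
W_\ell\le K(Cq_\ell+W_{\ell+1}).
$$
Since $q_{\ell+1}\le2q_\ell/r\le q_\ell/(2K)$, it follows that $W_\ell\le2KCq_\ell$. The corresponding recursion for rounds gives $O(K^{L-\ell})$, and $K^L\le r^{\gamma L}\le p^\gamma$.

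Step 3 therefore takes $O(p)$ numbers and $O(p^\gamma)$ rounds. An update in stage $j$ of Step 4 takes $O(M_jp)$ numbers and $O(p^\gamma)$ rounds. Since $\sum_jM_j\le3M$, the stated bounds follow.

**Part 5 (Rounding).** Round each written number to a multiple of $\zeta$. On $\Theta(\kappa)$, both $\Gamma_\ell$ and $\Gamma_\ell^{-1}$ have norm at most $\sqrt\kappa$. In the coordinates of Part 1, each written vector or matrix therefore changes by at most $\zeta'=C\kappa p\zeta$.

On the event above, one application of $P_\ell$ consists of boundedly many linear maps of bounded norm, including $K$ applications of $P_{\ell+1}$. Let $\alpha_\ell\zeta'(1+\|x\|)$ bound its rounding error on input $x$. Then we may take $\alpha_L=C$ and $\alpha_\ell=C(1+\alpha_{\ell+1})$, as long as $\alpha_0\zeta'\le1$. Hence $\alpha_0\le p^{C}$. By the same recursion, all intermediate vectors have norm at most $p^C(1+\|x\|)$.

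Steps 3 and 4 make $O\{\log(N/\eta)\}$ updates, each of which multiplies errors by a bounded factor. Thus $\zeta=(\kappa N/\eta)^{-C'}$ preserves (2.2) for large $C'$, and every written number has magnitude at most $(\kappa N/\eta)^{C'}$. This proves the bit bound. ∎

### A.2: Proof of Theorem 2

We first construct the protocol in (a), and then derive (b) and (c) from Lemma 2.

**Part 1.** If $\Delta=0$, worker 1 solves $p$ of its equations and writes the solution. Now let $\Delta>0$. Each worker computes a QR factorization $X_m=O_mV_m$, where $V_m$ is upper trapezoidal with positive diagonal. For each $w\in\{\Delta+1,\dots,p\}$, the system $V_m\theta=O_m^\top Y_m$ has one equation of *width* $w$, meaning that its leading coefficient is the $w$-th from the end.

At step $j=0,\dots,p-1$, worker $1+(j\bmod M)$ selects its equation of width
$$
w_j=\max\{j+1,\ \Delta+1+\lfloor j/M\rfloor\}.
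$$
We have $w_j\le p$ because $Mn\ge p$. No equation is selected twice, because $w_{j+M}>w_j$. The worker subtracts multiples of the earlier equations to clear the last $j$ coefficients, and scales the next coefficient to one. The earlier equations have width at most $w_j$. Hence only $w_j-j-1$ coefficients and the right-hand side need to be written, and the total is $T^*(p)$. The output solves the resulting triangular system.

This elimination is possible if, for each $j$, the first $j+1$ selected rows have a nonzero minor on the last $j+1$ columns. When $\Sigma=I$, the entries on and above the diagonals of the $V_m$ are independent and have densities. Each minor is a nonzero polynomial in these entries, since $w_i\ge i+1$. It is therefore nonzero almost surely. The same holds for every $\Sigma$, because the laws of the data are equivalent.

Finally, $V_m=V_m^\circ\Gamma$ and $O_m=O_m^\circ$. Thus $\Gamma(\hat\theta-\theta_0)/\sigma$ is a function of the $X_m^\circ$ and $\varepsilon_m$ alone. This proves (a).

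**Part 2.** Fix the seed. For (b), apply Lemma 2 with $d=p$, $\beta\sim N(0,I)$, and
$$
X_m=Z_m,\qquad g_m=\sigma\varepsilon_m,\qquad Y_m=u_m/\epsilon,\qquad \theta_0=\beta/\epsilon,\qquad \hat\beta=\epsilon\hat\theta .
$$
Here $Z_m$ is standard Gaussian, and $y_m$ is an independent Gaussian vector that the protocol ignores. The lemma gives $\|\hat\theta-\theta_0\|\to\infty$ almost surely as $\epsilon\downarrow0$.

For (c), take $d=p-1$, let $\beta,Z_m,g_m$ be independent and standard Gaussian, and put
$$
X_m=[Z_m,u_m],\qquad Y_m=y_m=\tau g_m+\sigma\varepsilon_m,\qquad \theta_0=\tau(-\beta^\top,1)^\top/\epsilon .
$$
Given $\beta$, conditions (C1) and (C2) hold and $\|\theta_0\|_\Sigma=\tau$. Writing $\hat\theta=(a^\top,b)^\top$, we have
$$
\|\hat\theta-\theta_0\|_\Sigma^2=\|a+b\beta\|^2+(b\epsilon-\tau)^2 .
$$
If this is at most $\rho^2\tau^2$, then $b\epsilon\ge(1-\rho)\tau$, so $\hat\beta=-a/b$ is within $\epsilon\rho/(1-\rho)$ of $\beta$. (Set $\hat\beta=0$ when $b=0$.) By Lemma 2, almost surely this fails for all small $\epsilon$.

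In both cases, dominated convergence shows that the failure probability, averaged over $\beta$ and the seed, tends to one. This proves (b) and (c). ∎

### A.3: Proof of Theorem 3

**Part 1 (The linear term).** Let $\Sigma=I$, and draw $\theta_0$ uniformly from the sphere of radius $p^3$. A fixed vector is within distance $p$ of $\theta_0$ with probability at most $e^{-p/8}$. Each seed allows at most $2^B$ outputs. Hence $2^Be^{-p/8}\ge3/4$, and $B\ge cp$.

Put $d=\lfloor\Delta/(R+2)\rfloor$. If $d$ fails the size condition of Lemma 3, then $\Delta\le CR^2\log p$. In that case $\Delta^2/(R^5\log p)\le Cp$, and the theorem follows. We now assume that the condition holds.

**Part 2 (A regression containing a linear system).** Take $U_1,\dots,U_{R+1}$ and $x_0,\dots,x_{R+1}$ from Lemma 3. Let $A$ be block lower bidiagonal, with diagonal blocks $I_d$ and subdiagonal blocks $-U_t$. Pad it with an identity block to size $\Delta\times\Delta$. Then $A^{-1}e_1$ lists $x_0,\dots,x_{R+1}$, followed by zeros. Write $A=A_1+A_2$, where $A_2$ contains the even-indexed blocks $-U_t$. Party $m$ of Lemma 3 knows $A_m$.

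Let $Z_m\in\mathbb R^{n\times n}$ and $W_m\in\mathbb R^{n\times\Delta}$ be standard Gaussian. Let $\Phi\in\mathbb R^{n\times\Delta}$ have $N(0,p^6)$ entries. All these entries are independent. Define
$$
X_m=[Z_m,\ Z_m\Phi+W_mA],\qquad Y_m=p^3W_me_1+\varepsilon_m .
$$
Given $(\Phi,A)$, this is our regression model, with
$$
\Sigma=\Psi^\top\Psi,\qquad
\Psi=\begin{pmatrix}I&\Phi\\0&A\end{pmatrix},\qquad
\theta_0=\Psi^{-1}\begin{pmatrix}0\\p^3e_1\end{pmatrix}.
$$
Each product of consecutive $U_t$ has expected squared Frobenius norm $d$, so $E\|A^{-1}\|_F^2\le p^2$. Also $E\|A_m\|_F^2\le2p$. Thus, with probability $1-o(1)$,
$$
\|A^{-1}\|\le p^{5/4},\qquad \|A_m\|_F\le p,\qquad \|\Phi\|\le3p^{7/2}.
$$
On this event, $\|\Psi\|$ and $\|\Psi^{-1}\|$ are at most $p^5$, so $(\theta_0,\Sigma)\in\Theta(p^{10})$.

Let $\hat x$ be $p^{-3}$ times the last $\Delta$ coordinates of $\hat\theta$. If the protocol succeeds, then $\|A\hat x-e_1\|\le p^{-2}$, and so $\|\hat x-A^{-1}e_1\|\le p^{-3/4}$. The variable $\|x_{R+1}\|^2$ has mean one and variance $(1+2/d)^{R+1}-1$. By the size condition, $\|x_{R+1}\|\ge1/2$ with probability at least $0.99$. Normalizing the corresponding block of $\hat x$ therefore solves the task in Lemma 3 with probability at least $0.74-o(1)$.

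**Part 3 (Simulation without communication).** Treat $(Z_m,W_m,\varepsilon_m)_{m=1,2}$ and $\Phi$ as public randomness. Replace $\Phi$ in the data by
$$
\Phi'=\Phi-Z_1^{-1}W_1A_2-Z_2^{-1}W_2A_1 .
$$
Then
$$
Z_1\Phi'+W_1A=Z_1\Phi+(W_1-Z_1Z_2^{-1}W_2)A_1 .
$$
So party 1 can compute the data of worker 1. By symmetry, party 2 can compute the data of worker 2.

We have $\Pr(\|Z_m^{-1}\|\ge t)\le2.35\sqrt n/t$ (Sankar et al., 2006). Hence $\|\Phi'-\Phi\|_F\le6p^{5/2}$ with probability $1-o(1)$. This shift is independent of $\Phi$, whose entries have standard deviation $p^3$. The replacement therefore changes the joint law of the data and $(U_t)$ by $o(1)$ in total variation.

Fixing the public randomness and the seed now gives a deterministic protocol as in Lemma 3. Thus $B\ge cd^2/(R^3\log d)\ge c'\Delta^2/(R^5\log p)$. ∎

## Appendix B: Auxiliary Lemmas

**Lemma 1.** *Let $Z$ be a $\nu\times q$ standard Gaussian matrix, with $\nu\ge q$. Its singular values lie in $[\sqrt\nu-\sqrt q-t,\ \sqrt\nu+\sqrt q+t]$ with probability at least $1-2e^{-t^2/2}$. If $\nu\ge3q/2$ and $\varepsilon\sim N(0,I_\nu)$ is independent of $Z$, then with probability at least $1-Ce^{-cq}$,*
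$$
I/100\preceq Z^\top Z/\nu\preceq4I,\qquad \|Z^+\varepsilon\|\le20\sqrt{q/\nu},\qquad \|\varepsilon\|\le2\sqrt\nu. \tag{B.1}
$$

*Proof.* The first statement is Theorem II.13 of Davidson and Szarek (2001). For (B.1), take $t=0.08\sqrt\nu$, and apply chi-squared tail bounds to $\varepsilon$ and to its projection onto the column space of $Z$. ∎

**Lemma 2.** *Let $\beta\in\mathbb R^d$, $Z_m\in\mathbb R^{n\times d}$ and $g_m,y_m\in\mathbb R^n$, for $m\le M$, have a joint Lebesgue density, where $d\le N$. For $\epsilon>0$, give worker $m$ the matrix $D_m=[Z_m,u_m,y_m]$, with $u_m=Z_m\beta+\epsilon g_m$. Consider a deterministic algebraic protocol of length $T<T^*(d)$, whose functions may also depend semialgebraically on $\epsilon$. Then almost surely its output satisfies $\lim_{\epsilon\downarrow0}\|\hat\beta-\beta\|\in(0,\infty]$.*

*Proof.* The limit exists by semialgebraicity. The protocol is defined over a countable field $F\subset\mathbb R$. Almost surely, the entries of $\xi=(\beta,Z_m,g_m,y_m)_m$ are algebraically independent over $F$. Fix such a $\xi$ and suppose that $\hat\beta\to\beta$. We show that $T\ge T^*(d)$. The idea is to count the constraints on $\beta$ that each worker reveals, and to charge for each of them.

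*Step 1: Differentials of the messages.* We use standard facts on real closed fields (Basu et al., 2006). For small $\epsilon$, the order of writers is constant. Each message $w_t$, as a function of $\epsilon$, is an element of the real closed field $\mathbb K$ of real Puiseux series. By quantifier elimination, it is algebraic over $F(\epsilon,D_m,w_1,\dots,w_{t-1})$, where $m$ is its writer.

Let $\mathbb F_t$ consist of the elements of $\mathbb K$ that are algebraic over $F(\epsilon,w_1,\dots,w_t)$. Define $\mathbb F_{mt}$ in the same way, with $D_m$ adjoined. Both fields are real closed.

For a subfield of $\mathbb K$ or a subspace of $\mathbb K^a$, a bar denotes the set of limits of its bounded elements as $\epsilon\downarrow0$. An orthonormal basis of a subspace $\mathcal N$ converges to an orthonormal basis of $\bar{\mathcal N}$. Hence $\dim_{\mathbb R}\bar{\mathcal N}=\dim_{\mathbb K}\mathcal N$.

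By algebraic independence, each $\partial/\partial\xi_i$ extends to a derivation of the field $\mathbb R$ that vanishes on $F$. Extend it to $\mathbb K$ coefficientwise, and write $\mathrm dw=(\partial w/\partial\xi_i)_i$. If $w$ is bounded, then $\mathrm dw$ converges to the differential of the limit of $w$.

Differentiating the minimal polynomial of $w_t$ gives
$$
\mathrm dw_t\in\langle\nu_t,\mathrm dD_m\rangle+\operatorname{span}_{\mathbb K}(\mathrm dw_1,\dots,\mathrm dw_{t-1}),
$$
where $\nu_t$ is an $n\times(d+2)$ matrix over $\mathbb F_{mt}$, and $\langle\cdot,\cdot\rangle$ is the entrywise pairing. Let $\mathcal N_{mt}$ be the $\mathbb K$-span of the matrices $\nu_s$, $s\le t$, that belong to worker $m$. By induction, every $w\in\mathbb F_t$ satisfies
$$
\mathrm dw=\sum_m\langle\nu^{(m)},\mathrm dD_m\rangle\quad\text{for some }\nu^{(m)}\in\mathcal N_{mt}. \tag{B.2}
$$
For $w\in\mathbb F_{mt}$, the same holds with $\nu^{(m)}$ unrestricted. Gram–Schmidt shows that $\bar{\mathcal N}_{mt}$ has a basis with entries in $\bar{\mathbb F}_{mt}$.

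Put $b(\beta)=(-\beta^\top,1,0)^\top$, and define
$$
c_{mt}=\dim\{v\in\mathbb R^n:\ v\,b(\beta)^\top\in\bar{\mathcal N}_{mt}\}.
$$
This count starts at zero. It changes only when worker $m$ writes, and then it increases by at most one.

*Step 2: The counts bound what is known about $\beta$.* Let $\delta_t$ and $\delta_{mt}$ be the transcendence degrees of $\beta$ over $\bar{\mathbb F}_t$ and $\bar{\mathbb F}_{mt}$. We claim that
$$
\delta_t\ge d-\sum_mc_{mt},\qquad \delta_{mt}\ge d-n-\sum_{m'\ne m}c_{m't}. \tag{B.3}
$$
Choose $\delta_t$ coordinates of $\beta$ as a transcendence basis, and differentiate the minimal polynomials of the others. This gives a $(d-\delta_t)$-dimensional space of vectors $a\in\mathbb R^d$ for which $\langle a,\mathrm d\beta\rangle$ is a real combination of differentials of elements of $\bar{\mathbb F}_t$. Each such form is the limit of an expression (B.2).

For $\nu=[\Xi,v,v']$, we have
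$$
\langle\nu,\mathrm dD_m\rangle=\langle\Xi+v\beta^\top,\mathrm dZ_m\rangle+\langle v',\mathrm dy_m\rangle+\epsilon\langle v,\mathrm dg_m\rangle+\langle Z_m^\top v,\mathrm d\beta\rangle .
$$
Set $\Lambda\nu=(\Xi+v\beta^\top,v')$. The kernel of $\Lambda$ consists of the matrices $v\,b(\beta)^\top$. Comparing coefficients gives $\Lambda\nu^{(m)}\to0$ for every $m$, and $\sum_mZ_m^\top v^{(m)}\to a$.

Diagonalize the quadratic form $\|\Lambda\nu\|_F^2$ in an orthonormal basis of $\mathcal N_{mt}$. Exactly $c_{mt}$ of its eigenvalues tend to zero. The components of $\nu^{(m)}$ along the other basis vectors must tend to zero. Hence $a\in\bar{\mathcal W}$, where $\mathcal W\subset\mathbb K^d$ is spanned by $\sum_mc_{mt}$ vectors that do not depend on $a$. This proves the first inequality in (B.3). For the second, replace $\mathcal N_{mt}$ by the full matrix space, whose count is $n$.

The output has entries in $\mathbb F_T$ and converges to $\beta$. Thus $\delta_T=0$, and $\sum_mc_{mT}\ge d$.

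*Step 3: The cost of an increase.* Fix a worker $m$, who writes $T_m$ numbers. Let $t_1<\dots<t_k$ be the times at which its count increases, and put $h_i=1+\delta_{mt_i}$. Then $h_1\ge\dots\ge h_k$. We claim that
$$
T_m\ge h_1+\dots+h_k. \tag{B.4}
$$
Let $\mathcal V_i$ be the set of $\beta'\in\mathbb R^d$ such that $\{v:v\,b(\beta')^\top\in\bar{\mathcal N}_{mt_i}\}$ has dimension at least $i$. This algebraic set is defined over $\bar{\mathbb F}_{mt_i}$ and contains $\beta$. Its dimension is therefore at least the transcendence degree $\delta_{mt_i}$. So the vectors $b(\beta')$, for $\beta'\in\mathcal V_i$, span at least $h_i$ dimensions.

Choose $h_k$ linearly independent vectors of this form from $\mathcal V_k$. Extend them to $h_{k-1}$ independent vectors using $\mathcal V_{k-1}$, and continue down to $\mathcal V_1$. A vector $b$ chosen from $\mathcal V_i$ gives an $i$-dimensional space of matrices $vb^\top$ inside $\bar{\mathcal N}_{mT}$. These spaces form a direct sum. With $h_{k+1}=0$, we get
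$$
T_m\ge\dim\bar{\mathcal N}_{mT}\ge\sum_ii(h_i-h_{i+1})=\sum_ih_i .
$$

*Step 4: Summation.* Number the increases of all workers by $j=0,1,\dots$ in time order. Let $e_j$ be the number of earlier increases made by the worker who makes increase $j$. By (B.3) and (B.4),
$$
T\ge d+\sum_{j<d}(d-n-j+e_j)_+ .
$$
For any $J\le d$, we have $\sum_{j<J}e_j=\sum_m\binom{k_m}2$ for integers $k_m\ge0$ that sum to $J$. This is smallest when the $k_m$ are balanced, so it is at least $\sum_{j<J}\lfloor j/M\rfloor$. The positive summands in $T^*(d)$ form an initial segment. Taking $J$ to be its length gives $T\ge T^*(d)$. ∎

The last lemma is a continuous form of pointer chasing (Nisan and Wigderson, 1993). It orthogonalizes independent posterior draws, a technique also used by Sharan et al. (2019).

**Lemma 3.** *There are absolute constants $c,C_0>0$ such that the following holds when $d\ge2$ and $d\ge C_0(R+1)\log d$. Let $U_1,\dots,U_{R+1}$ be independent $d\times d$ matrices with independent $N(0,1/d)$ entries. Party 1 holds those with odd indices, and party 2 holds the rest. Put $x_0=e_1$, $x_t=U_tx_{t-1}$, and $v_t=x_t/\|x_t\|$. Suppose a deterministic $B$-bit protocol with $R$ rounds outputs a unit vector $\hat v$ with $\Pr(\hat v^\top v_{R+1}\ge1/2)\ge1/2$. Then $B\ge cd^2/\{(R+1)^3\log d\}$.*

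*Proof.* Let $\mathcal F_t$ consist of the first $t$ rounds and $x_0,\dots,x_t$. Each of these items is a function of one party's input and the earlier items. Hence the two inputs are independent given $\mathcal F_t$. Let $\mu$ be the uniform law on the sphere, and put
$$
a_t=E\,\mathrm{KL}\{\operatorname{law}(v_{t+1}\mid\mathcal F_t)\,\|\,\mu\}.
$$
Then $a_0=0$. We prove by induction that, for $t<R$ and $1\le k\le d/2$,
$$
a_{t+1}\le\frac d{d-k-1}(a_t+k\log d)+\frac Bk+\sqrt{\frac{dB}k}. \tag{B.5}
$$

*Step 1: Independent copies.* Write $U=U_{t+2}$. Let $\mathcal G$ consist of $\mathcal F_t$ and the next message of the party holding $U$. Given $\mathcal G$, the matrix $U$ is independent of $x_{t+1}$ and the other party's next message. Also, $v_{t+1}$ has the same law given $\mathcal G$ as given $\mathcal F_t$. Since $U$ is independent of $x_0,\dots,x_t$, the mutual information between $U$ and $\mathcal G$ is at most $B$.

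Given $\mathcal G$, draw $z=(z_1,\dots,z_k)$ i.i.d. from the law of $v_{t+1}$, independently of $U$. Let $h$ denote differential entropy, and let $h_0$ be the entropy of $N(0,I/d)$. Each pair $(U,z_i)$ has the law of $(U,v_{t+1})$, so $E\|Uz_i\|^2=1$. Data processing then gives
$$
a_{t+1}\le h_0-h(Uz_i\mid\mathcal G,z_i). \tag{B.6}
$$

*Step 2: Orthogonalization.* Since $a_t<\infty$, the $z_i$ are linearly independent almost surely. Let $f_1,\dots,f_k$ be their Gram–Schmidt vectors, and let $\rho_i$ be the distance from $z_i$ to the span of the earlier $z_j$. Conditioning reduces entropy, so
$$
h(Uz_i\mid\mathcal G,z_i)\ge h(Uf_i\mid\mathcal G,z,Uf_1,\dots,Uf_{i-1})+d\,E\log\rho_i . \tag{B.7}
$$
Let $\mathcal D_i$ be the divergence from $N(0,I/d)$ of the conditional law on the right. The chain rule and data processing give $\sum_iE\mathcal D_i\le B$.

Consider any law with divergence $\mathcal D$ from $N(0,I/d)$ and mean squared norm $\omega$. Its entropy is $h_0-\mathcal D-d(1-\omega)/2$. If $\omega\le1$, the Gaussian maximum entropy bound gives $\mathcal D\ge d(1-\omega)^2/4$. So the entropy is always at least $h_0-\mathcal D-\sqrt{d\mathcal D}$. Thus, for some $i$, the first term on the right of (B.7) is at least $h_0-B/k-\sqrt{dB/k}$.

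Under $\mu$, the squared distance $\rho^2$ to a fixed $k$-dimensional subspace is $\mathrm{Beta}\{(d-k)/2,k/2\}$. Hence
$$
E_\mu\,\rho^{-(d-k-1)}=\frac{\Gamma(1/2)\,\Gamma(d/2)}{\Gamma\{(k+1)/2\}\,\Gamma\{(d-k)/2\}}\le d^k .
$$
Enlarge the span of $z_1,\dots,z_{i-1}$ to dimension $k$, and apply the Donsker–Varadhan inequality conditionally. This gives
$$
-(d-k-1)E\log\rho_i\le a_t+k\log d .
$$
Together with (B.6) and (B.7), this proves (B.5).

*Step 3: Conclusion.* Put $c_1=1/200$ and $k=\lfloor c_1d/\{(R+1)\log d\}\rfloor$, which is positive for large $C_0$. Suppose $B\le c_1^2dk/(R+1)^2$. Then $k\log d$, $B/k$ and $\sqrt{dB/k}$ are each at most $c_1d/(R+1)$. Also $\{d/(d-k-1)\}^R\le2$. Iterating (B.5) yields $a_R\le6c_1d=0.03d$.

On the other hand, $\hat v$ is determined by $\mathcal F_R$, and the cap $\{v:\hat v^\top v\ge1/2\}$ has $\mu$-measure at most $e^{-d/8}$. Success with probability $1/2$ therefore requires $a_R\ge d/16-\log2>0.03d$. This contradiction proves the lemma. ∎

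## REFERENCES

Abelson, H. (1980), "Lower bounds on information transfer in distributed computations," *Journal of the ACM*, 27.

Arjevani, Y. and Shamir, O. (2015), "Communication complexity of distributed convex learning and optimization," *NeurIPS*.

Axelsson, O. and Vassilevski, P. S. (1989), "Algebraic multilevel preconditioning methods. I," *Numerische Mathematik*, 56.

Basu, S., Pollack, R., and Roy, M.-F. (2006), *Algorithms in Real Algebraic Geometry*, Springer.

Brandt, A. (1977), "Multi-level adaptive solutions to boundary-value problems," *Mathematics of Computation*, 31.

Braverman, M., Garg, A., Ma, T., Nguyen, H. L., and Woodruff, D. P. (2016), "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," *STOC*.

Dagan, Y., Kur, G., and Shamir, O. (2019), "Space lower bounds for linear prediction in the streaming model," *COLT*.

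Davidson, K. R. and Szarek, S. J. (2001), "Local operator theory, random matrices and Banach spaces," *Handbook of the Geometry of Banach Spaces*, vol. 1.

Dobriban, E. and Sheng, Y. (2020), "WONDER: Weighted one-shot distributed ridge regression in high dimensions," *Journal of Machine Learning Research*, 21.

Dobriban, E. and Sheng, Y. (2021), "Distributed linear regression by averaging," *Annals of Statistics*, 49.

Fan, J., Guo, Y., and Wang, K. (2023), "Communication-efficient accurate statistical estimation," *Journal of the American Statistical Association*, 118.

Ghadiri, M., Lee, Y. T., Padmanabhan, S., Swartworth, W., Woodruff, D. P., and Ye, G. (2024), "Improving the bit complexity of communication for distributed convex optimization," *STOC*.

Jordan, M. I., Lee, J. D., and Yang, Y. (2019), "Communication-efficient distributed statistical inference," *Journal of the American Statistical Association*, 114.

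Kraus, J. (2012), "Additive Schur complement approximation and application to multilevel preconditioning," *SIAM Journal on Scientific Computing*, 34.

Luo, Z.-Q. and Tsitsiklis, J. N. (1993), "On the communication complexity of distributed algebraic computation," *Journal of the ACM*, 40.

Mokhtari, A., Daneshmand, H., Lucchi, A., Hofmann, T., and Ribeiro, A. (2016), "Adaptive Newton method for empirical risk minimization to statistical accuracy," *NeurIPS*.

Nisan, N. and Wigderson, A. (1993), "Rounds in communication complexity revisited," *SIAM Journal on Computing*, 22.

OpenAI (2026), "Memory and precision in noiseless Gaussian regression," preprint, github.com/openai/math.

Sankar, A., Spielman, D. A., and Teng, S.-H. (2006), "Smoothed analysis of the condition numbers and growth factors of matrices," *SIAM Journal on Matrix Analysis and Applications*, 28.

Shamir, O., Srebro, N., and Zhang, T. (2014), "Communication-efficient distributed optimization using an approximate Newton-type method," *ICML*.

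Sharan, V., Sidford, A., and Valiant, G. (2019), "Memory-sample tradeoffs for linear regression with small error," *STOC*.

Vempala, S. S., Wang, R., and Woodruff, D. P. (2020), "The communication complexity of optimization," *SODA*.

Wang, S., Roosta, F., Xu, P., and Mahoney, M. W. (2018), "GIANT: Globally improved approximate Newton method for distributed optimization," *NeurIPS*.

Wu, S., Huang, D., and Wang, H. (2023), "Quasi-Newton updating for large-scale distributed learning," arXiv:2306.04111.

Zhang, Y., Duchi, J. C., and Wainwright, M. J. (2013), "Communication-efficient algorithms for statistical optimization," *Journal of Machine Learning Research*, 14.

Zhang, Y. and Lin, X. (2015), "DiSCO: Distributed optimization for self-concordant empirical loss," *ICML*.
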